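\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.4cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\argmin}{\mathrm{argmin}}

\begin{document}

\title[The two obstructions to strong convergence]{The two obstructions to strong convergence of the stochastic proximal point method in metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic proximal point method is known to converge weakly, almost surely, in every separable Hadamard space. We prove that strong convergence can fail for only two reasons: every ball around the limit is infinite-dimensional, or every such ball contains long spirals, that is, paths whose distant parts are almost antipodal. We assume neither compactness of the space nor metric regularity of the objective. The same alternative holds for all asymptotically regular iterations of nonexpansive maps with a fixed point, so that Opial's theorem holds with strong convergence in every finite-dimensional Hadamard space without spirals. The second obstruction has no linear counterpart and occurs already in dimension two. We also characterize the spaces on which the method always converges strongly, by a projection property in general and by a single forbidden subspace for two-dimensional complexes. The main argument shows that a divergent orbit which does not spiral generates a new dimension in an ultrapower.
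\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Consider the problem of minimizing the mean
\[
F(x):=\int f(e,x)\,d\mu(e)
\]
of a family of convex functions over a Hadamard space $X$, that is, a complete geodesic space of nonpositive curvature. The stochastic proximal point method draws one function $f(e,\cdot)$ at a time and applies its proximal map. It needs no differentiable structure, so it can be run on singular spaces. Its splitting variants have been used on phylogenetic tree spaces \cite{Bacak2014b} and on complexes built from lattices of subspaces \cite{HamadaHirai}. Over an infinite field, the latter are finite-dimensional but not locally compact.

Ba\v{c}\'ak \cite{Bacak2018} proved almost sure strong convergence of the method when $X$ is locally compact. Pischke \cite{Pischke} recently proved almost sure weak convergence in all separable Hadamard spaces. One cannot do better in that generality, because of G\"uler's example in Hilbert space \cite{Gueler}.

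This leaves open in which spaces the iterates actually approach their limit. For Hilbert spaces, the answer is that they always do so exactly when the dimension is finite, which is the same as local compactness. For Hadamard spaces these two properties are far apart, and G\"uler's example says nothing about the spaces in between. We show that finite dimension alone is not enough, and that there is only one further phenomenon which has to be excluded.

\subsection{Main results and related work}
We use the setting of \cite{Bacak2018,Pischke}. Let $X$ be a separable Hadamard space and $(E,\mathcal{E},\mu)$ a complete probability space. Let $f:E\times X\to(-\infty,+\infty]$ be jointly measurable, with each $f(e,\cdot)$ proper, convex and lower semicontinuous (lsc). Suppose that $F$ is proper and $\argmin F\neq\emptyset$. For a proper convex lsc function $g$ and $\lambda>0$, put
\[
\prox^g_\lambda(x):=\argmin_{y\in X}\Big\{g(y)+\frac{1}{2\lambda}d^2(x,y)\Big\}.
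\]
Starting from a point $x_0\in X$, the method is
\[
x_{n+1}:=\prox^{f(\xi_{n+1},\cdot)}_{\lambda_n}(x_n).\tag{SPPA}\label{SPPA}
\]
On the samples and the step sizes $\lambda_n>0$ we assume that
\[
(\xi_{n+1})\text{ is i.i.d.\ with law }\mu,\qquad \sum_n\lambda_n=\infty,\qquad\sum_n\lambda_n^2<\infty.\tag{A1}\label{A1}
\]
On the integrand we assume that there are $p\in X$ and a positive $L\in L^2(E,\mu)$ such that, for almost every $e$,
\[
f(e,x)-f(e,y)\leq L(e)(1+d(x,p))\,d(x,y)\quad\text{for all }x,y\in X.\tag{A2}\label{A2}
\]

\begin{theorem}[Theorem 1.2 in \cite{Pischke} and its proof]\label{weak}
Under these assumptions, almost surely $F(x_n)\to\min F$ and $(x_n)$ converges weakly to an $\argmin F$-valued random variable $x_\infty$.
\end{theorem}

Our result involves two geometric notions. The \emph{dimension} $\dim X$ is the supremum of the covering dimensions of the compact subsets of $X$. By Kleiner \cite{Kleiner}, this is the usual geometric dimension of a Hadamard space. The second notion is the following.

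\begin{definition}
Let $r,\eps>0$ and $N\in\mathbb{N}$. An \emph{$(N,\eps)$-spiral of radius $r$} is a continuous path $\gamma:[0,N]\to X$ such that, for some $z\in X$,
\[
d(\gamma(s),z)\leq r+\eps\ \text{ for all }s,\qquad d(\gamma(s),\gamma(t))\geq 2r-\eps\ \text{ whenever }|s-t|\geq1.
\]
A set \emph{contains long spirals} if there is an $r>0$ such that it contains an $(N,\eps)$-spiral of radius $r$ for all $N$ and $\eps$. We call $X$ \emph{spiral-free} if no bounded subset contains long spirals.
\end{definition}

Hilbert spaces are spiral-free, since three points of a ball cannot be pairwise almost antipodal. The model of a space with long spirals is the \emph{infinite sector} of radius $\rho>0$. It consists of the pairs $(a,\theta)\in[0,\rho]\times[0,\infty)$, with all $(0,\theta)$ identified, and carries the metric
\[
d^2((a,\theta),(a',\theta'))=a^2+a'^2-2aa'\cos\min\{\pi,|\theta-\theta'|\}.
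\]
It is a bounded two-dimensional Hadamard space. Our main result is as follows.

\begin{theorem}\label{main}
In the setting of Theorem \ref{weak}, almost surely at least one of the following holds:
\begin{enumerate}
\item $(x_n)$ converges strongly to $x_\infty$;
\item every ball around $x_\infty$ is infinite-dimensional;
\item every ball around $x_\infty$ contains long spirals.
\end{enumerate}
\end{theorem}

Taking $E$ finite, this includes the splitting method with random order from \cite{Bacak2014b} under \eqref{A2}. We derive the theorem from a deterministic principle in which no objective function appears. Let $(T_n)$ be a sequence of nonexpansive self-maps of a Hadamard space, and write $T_{m,n}:=T_{n-1}\circ\dots\circ T_m$, with $T_{m,m}:=\mathrm{Id}$. We call $\bx=(x_n)$ a \emph{regular almost-orbit} of $(T_n)$ if
\begin{align*}
&\delta_m(\bx):=\sup_{n\geq m}d(x_n,T_{m,n}x_m)\to0\quad\text{as }m\to\infty,\tag{R1}\label{R1}\\
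&d(x_n,T_kx_n)\to0\quad\text{as }n\to\infty,\text{ for every }k,\tag{R2}\label{R2}\\
&d(x_n,x_{n+1})\to0\quad\text{as }n\to\infty.\tag{R3}\label{R3}
\end{align*}

\begin{theorem}\label{principle}
Let $X$ be any Hadamard space, and let $(T_n)$ be nonexpansive self-maps of $X$ with a common fixed point. Then every regular almost-orbit $(x_n)$ converges weakly to a common fixed point $x_\infty$, and at least one of the statements \textup{(1)--(3)} of Theorem \ref{main} holds.
\end{theorem}

The weak convergence here is a form of Opial's theorem \cite{Opial}. The new part is the alternative (1)--(3), which upgrades several weak convergence theorems at once.

\begin{corollary}\label{cor}
Let $X$ be a finite-dimensional spiral-free Hadamard space.
\begin{enumerate}
\item In the setting of Theorem \ref{weak}, \eqref{SPPA} converges strongly almost surely.
\item If $T:X\to X$ is nonexpansive, has a fixed point and satisfies $d(T^nx,T^{n+1}x)\to0$, then $(T^nx)$ converges strongly to a fixed point. This applies to Krasnoselskii--Mann iterations with constant parameter, and to cyclic projections onto finitely many closed convex sets with a common point.
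\end{enumerate}
Such spaces include all Euclidean buildings and all finite-dimensional locally compact Hadamard spaces. The class is closed under finite products and closed convex subsets.
\end{corollary}

Next we show that both obstructions occur, by way of an exact criterion. Call $(q_k)$ a \emph{sweeping sequence} if $q_k=P_{C_k}q_{k-1}$ for $k\geq1$, where $P_{C_k}$ is the metric projection and $C_1\supseteq C_2\supseteq\cdots$ are closed convex sets with a common point.

\begin{theorem}\label{sweep}
Let $X$ be a separable Hadamard space and fix step sizes as in \eqref{A1}. The following are equivalent:
\begin{enumerate}
\item \eqref{SPPA} converges strongly almost surely, for all data as in Theorem \ref{weak};
\item $x_{n+1}:=\prox^F_{\lambda_n}(x_n)$ converges strongly, for every $x_0$ and every convex $1$-Lipschitz function $F$ with a minimizer;
\item every sweeping sequence in $X$ converges strongly.
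\end{enumerate}
\end{theorem}

In particular, these properties do not depend on the step sizes. For two-dimensional complexes, they can be read off from the links.

\begin{theorem}\label{two}
Let $X$ be a two-dimensional piecewise Euclidean $\mathrm{CAT}(0)$ complex with countably many cells of finitely many isometry types. Then the conditions of Theorem \ref{sweep} hold if and only if $X$ contains no isometric copy of an infinite sector. For a square complex, they hold if and only if no vertex link contains an infinite induced path.
\end{theorem}

For example, take unit squares $S_0,S_1,\dots$ with a common vertex, and glue each to the next along an edge at that vertex so that the link is a ray. Strong convergence fails on this bounded two-dimensional space. Thus (3) cannot be omitted from Theorem \ref{main}. Neither can (2), because G\"uler's example is a divergent sweeping sequence in a spiral-free space.

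Earlier strong convergence results for \eqref{SPPA} assume local compactness \cite{Bacak2018} or a regularity property of the objective, as in the work of Pischke and Powell \cite{PischkePowell}. The situation is the same for alternating projections \cite{BSS}. Finite length of self-contracted curves, and hence convergence of gradient curves, is known under compactness conditions on the directions of the space \cite{DDDL,LOZ,Ohta}. Closest in spirit is the work of Caprace and Lytchak \cite{CL}, who showed that finite dimension can replace local compactness in questions about convex sets and gradient flows \emph{at infinity}. Theorem \ref{two} shows that it cannot do so for bounded orbits.

The proof of Theorem \ref{main} has two parts. The main one is Lemma \ref{step}: a $k$-dimensional family of divergent orbits either includes one that spirals, or gives rise to a $(k+1)$-dimensional family in an ultrapower. Since ultrapowers preserve dimension, this process has to stop. Treating an approximate fixed point sequence as a fixed point in an ultrapower is a device due to Maurey \cite{Maurey}. The second part is a supermartingale estimate showing that \eqref{SPPA} is an almost-orbit of the deterministic method. Almost-orbits come from Miyadera and Kobayasi \cite{MK}; see \cite{AP} for their use in transferring convergence. Our counterexamples use the slow rotation familiar from the Hilbert space examples of Baillon \cite{Baillon} and Hundal \cite{Hundal}. They also use the known description of proximal steps as projections onto sublevel sets (see e.g.\ \cite{DDDL}).

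We do not claim that infinite dimension or long spirals always produce a counterexample. Outside the setting of Theorem \ref{two}, our only exact criterion is Theorem \ref{sweep}. The proofs give no rates of convergence.

\section{Preliminaries}

The standard facts below can be found in \cite{Bacak2014a,BH}. In a Hadamard space, $(1-t)x\oplus ty$ denotes the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $x$. We have
\begin{gather}
d^2(w,(1-t)x\oplus ty)\leq(1-t)d^2(w,x)+td^2(w,y)-t(1-t)d^2(x,y),\label{CN}\\
d((1-t)x\oplus ty,(1-t)x'\oplus ty')\leq(1-t)d(x,x')+td(y,y').\label{conv}
\end{gather}
The projection $P_C$ onto a nonempty closed convex set is nonexpansive, is constant on $[x,P_Cx]$, and satisfies
\begin{equation}\label{proj}
d^2(x,w)\geq d^2(x,P_Cx)+d^2(P_Cx,w)\quad\text{for }w\in C.
\end{equation}
Fixed point sets of nonexpansive maps are closed and convex. Proximal maps are nonexpansive, and $x^+=\prox^g_\lambda(x)$ satisfies
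\begin{equation}\label{res}
d^2(x^+,y)\leq d^2(x,y)-2\lambda(g(x^+)-g(y))\quad\text{for }y\in X.
\end{equation}
A bounded sequence converges \emph{weakly} to $z$ if, along every subsequence, $z$ minimizes $w\mapsto\limsup d(x_n,w)$. Balls are closed and have positive radius.

Let $\U$ be a nonprincipal ultrafilter on $\mathbb{N}$. The \emph{ultrapower} $X^\U$ consists of the classes $x_\U$ of bounded sequences $(x_n)$ in $X$, with $d(x_\U,y_\U)=\lim_\U d(x_n,y_n)$. It is a Hadamard space in which geodesics are formed termwise. Through constant sequences, it contains $X$ as a closed convex subset. Nonexpansive self-maps of $X$ extend termwise, and we keep their names. The following is a combination of \cite[Theorem A]{Kleiner} and \cite[Lemma 11.1]{Lytchak}; see also \cite[Theorem 1.3]{CL}.

\begin{lemma}[Kleiner, Lytchak]\label{dim}
Every Hadamard space satisfies $\dim X^\U=\dim X$.
\end{lemma}

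We use Euclidean buildings in the sense of Kleiner and Leeb \cite[Section 4.1]{KL}, so they are complete but need not be discrete or locally compact. Their dimension is that of an apartment. A building comes with a finite reflection group $W$ acting on a round sphere $S$, and each nondegenerate oriented segment has a \emph{type} $\vartheta(xy)\in S/W$. We need three properties.
\begin{itemize}
\item[(B1)] The distance between $\vartheta(xy)$ and $\vartheta(xz)$ is at most the Euclidean comparison angle of the triangle $xyz$ at $x$.
\item[(B2)] The Alexandrov angle $\angle_x(y,z)$ equals the distance in $S$ between some representatives of $\vartheta(xy)$ and $\vartheta(xz)$.
\item[(B3)] $\vartheta(yx)$ is the image of $\vartheta(xy)$ under the isometry of $S/W$ induced by the antipodal map.
\end{itemize}

\section{Main results}

\subsection{Key lemmas}
Fix a Hadamard space $X$ and nonexpansive maps $T_n:X\to X$ whose common fixed point set $Z$ is nonempty. Let $\Orb$ be the set of regular almost-orbits. We regard points of $Z$ as constant sequences in $\Orb$. The first two lemmas show that $\Orb$ behaves like a convex set around $Z$.

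\begin{lemma}\label{orbits}
Let $\bx,\by\in\Orb$ and $t\in[0,1]$. Then $D(\bx,\by):=\lim_nd(x_n,y_n)$ exists and is finite, and
\begin{equation}\label{fejer}
D(\bx,\by)\leq d(x_m,y_m)+\delta_m(\bx)+\delta_m(\by)\quad\text{for all }m.
\end{equation}
Moreover, the termwise combination $(1-t)\bx\oplus t\by$ belongs to $\Orb$.
\end{lemma}

\begin{proof}
For $n\geq m$, nonexpansiveness of $T_{m,n}$ bounds $d(x_n,y_n)$ by the right-hand side of \eqref{fejer}. With \eqref{R1}, this gives the first assertions.

Put $v_n:=(1-t)x_n\oplus ty_n$ and $a:=D(\bx,\by)$. The point $w=T_{m,n}v_m$ satisfies
\[
d(w,x_n)\leq t\,d(x_m,y_m)+\delta_m(\bx),\qquad d(w,y_n)\leq(1-t)d(x_m,y_m)+\delta_m(\by).
\]
By \eqref{CN}, as $m\to\infty$ and uniformly in $n\geq m$,
\[
d^2(w,v_n)\leq(1-t)t^2a^2+t(1-t)^2a^2-t(1-t)a^2+o(1)=o(1).
\]
This is \eqref{R1} for $(v_n)$. The same computation for $w=T_kv_n$, with the errors $d(x_n,T_kx_n)$ and $d(y_n,T_ky_n)$, gives \eqref{R2}. Finally, \eqref{R3} follows from \eqref{conv}.
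\end{proof}

In particular, $D$ is a pseudometric on $\Orb$, and every element of $\Orb$ is bounded. Given an ultrafilter $\U$, let $Z'$ and $\Orb'$ be the common fixed point set and the set of regular almost-orbits of $(T_n)$ in $X^\U$. Then $Z\subseteq Z'$ and $\Orb\subseteq\Orb'$. By \eqref{R2}, every $\bx\in\Orb$ also defines a point $x_\U\in Z'$. So $\bx$ appears in $\Orb'$ twice: as itself, and as the constant sequence $x_\U$.

\begin{lemma}\label{center}
For $\bx\in\Orb$, the function $D(\bx,\cdot)$ has a unique minimizer $c(\bx)$ on $Z$. Write $r(\bx):=D(\bx,c(\bx))$.
\begin{enumerate}
\item The maps $c$ and $r$ are $1$-Lipschitz, and $r(\bx)=d(x_\U,Z)$ for every $\U$.
\item For $\tau\in(0,1]$, the sequence $\bx^\tau:=(1-\tau)c(\bx)\oplus\tau\bx$ has $c(\bx^\tau)=c(\bx)$ and $r(\bx^\tau)=\tau r(\bx)$.
\item For all $w\in X$, we have $\liminf_nd^2(x_n,w)\geq r(\bx)^2+d^2(c(\bx),w)$. Hence $\bx$ converges weakly to $c(\bx)$, and it converges strongly if and only if $r(\bx)=0$.
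\item The values $c(\bx)$ and $r(\bx)$ are the same whether computed in $\Orb$ or in $\Orb'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\U$ and let $P_X:X^\U\to X$ be the projection. For $b\in Z'$ and any $k$,
\[
d(b,T_kP_Xb)=d(T_kb,T_kP_Xb)\leq d(b,P_Xb).
\]
Nearest points are unique, so $P_X(Z')\subseteq Z$.

We have $D(\bx,\by)=d(x_\U,y_\U)$ for $\bx,\by\in\Orb$. Thus $c(\bx)=P_Zx_\U$, and (1) and (2) are properties of the projection $P_Z$ in $X^\U$. Since $P_Xx_\U\in Z$, we also have $c(\bx)=P_Xx_\U$. So \eqref{proj} gives the inequality in (3) with $\lim_\U$ in place of $\liminf$, and (3) follows because $\U$ is arbitrary. Finally, $D(\bx,P_Xb)\leq D(\bx,b)$ for $b\in Z'$. Hence the minimum of $D(\bx,\cdot)$ over $Z'$ is attained in $Z$, which proves (4).
\end{proof}

We say that $\bx\in\Orb$ \emph{spirals} if $r(\bx)>0$ and
\[
\liminf_{m\to\infty}\,\liminf_{n\to\infty}d(x_m,x_n)\geq2r(\bx).
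\]

\begin{lemma}\label{spirals}
\leavevmode
\begin{enumerate}
\item If some $\bx\in\Orb$ spirals, then $X$ contains long spirals.
\item If $X^\U$ contains long spirals, then so does $X$.
\item If $r(\bx)>0$ and $\bx$ does not spiral, then $D(\bx,x_\U)<2r(\bx)$ for some $\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $r:=r(\bx)$ and let $\eps>0$. Choose $n_0$ such that all $m\geq n_0$ satisfy
\[
d(x_m,c(\bx))\leq r+\eps,\qquad d(x_m,x_{m+1})\leq\eps,\qquad\liminf_nd(x_m,x_n)>2r-\eps.
\]
Choose $n_{j+1}>n_j$ recursively such that $d(x_m,x_n)\geq2r-\eps$ for $n_0\leq m\leq n_j$ and $n\geq n_{j+1}$. During $[j/2,(j+1)/2]$, let $\gamma$ run through the geodesic polygon $x_{n_j},x_{n_j+1},\dots,x_{n_{j+1}}$. If $t-s\geq1$, then $s\leq j/2$ and $(j+1)/2\leq t$ for some $j$, so $d(\gamma(s),\gamma(t))\geq2r-3\eps$. As balls are convex, $\gamma|_{[0,N]}$ is an $(N,3\eps)$-spiral of radius $r$ for every $N$.

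(2) Let $\gamma$ be an $(N,\eps)$-spiral of radius $r$ around $z$ in $X^\U$. Choose an integer $M$ such that $d(\gamma(s),\gamma(t))\leq\eps$ for $|s-t|\leq1/M$. There are points $z',w_j\in X$ whose mutual distances differ by at most $\eps$ from those of the finitely many points $z,\gamma(j/M)$. Let $\gamma'$ be the geodesic polygon with $\gamma'(j/M)=w_j$. It stays within $r+2\eps$ of $z'$, and $d(\gamma'(s),w_{\lfloor Ms\rfloor})\leq2\eps$. Since $t-s\geq1$ implies $\lfloor Mt\rfloor-\lfloor Ms\rfloor\geq M$, it is an $(N,6\eps)$-spiral of radius $r$.

(3) For some $\eta>0$, there are arbitrarily large $m$ with $\liminf_nd(x_m,x_n)<2r(\bx)-\eta$. Take one with $\delta_m(\bx)<\eta$, and take $\U$ along which this lower limit is attained. Then \eqref{fejer}, applied in $\Orb'$, gives $D(\bx,x_\U)\leq d(x_m,x_\U)+\delta_m(\bx)<2r(\bx)$.
\end{proof}

We detect dimension by means of cubes, which we take to be closed and axis-parallel. A map on a cube $I\subseteq\RR^k$ is \emph{separating} if any two opposite facets have disjoint images. For $k=0$, the cube is a point and there is no condition.

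\begin{lemma}\label{cubes}
Let $h:I\to X$ be Lipschitz and separating. Then $\dim X\geq k$. Moreover, there is an interior point $u_0\in I$ such that $h$ is separating on every sufficiently small cube centered at $u_0$.
\end{lemma}

\begin{proof}
We may assume $k\geq1$. Let $A_i,B_i$ be the images of the $i$-th pair of facets, and put $\beta:=\min_id(A_i,B_i)>0$. Take any finite open cover of $h(I)$ by sets of diameter less than $\beta$. It pulls back to a cover of $I$ in which no member meets two opposite facets. By Lebesgue's covering theorem, $k+1$ members have a common point. So $\dim h(I)\geq k$.

Define the Lipschitz map $g:I\to\RR^k$ by $g_i(u):=d(h(u),A_i)$. By the Poincar\'e--Miranda theorem, $g(I)\supseteq[0,\beta]^k$. The area formula thus provides an interior point $u_0$ at which $g$ has an invertible differential. Hence there is $\kappa>0$ such that points $u,v$ on opposite facets of the cube of side $\ell$ around $u_0$ satisfy $|g(u)-g(v)|\geq\kappa\ell-o(\ell)$. For small $\ell$, this forces $h(u)\neq h(v)$.
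\end{proof}

A \emph{$k$-frame} in $\Orb$ is a Lipschitz map $Q:[0,1]^k\to(\Orb,D)$ such that $r\circ Q>0$ everywhere and $c\circ Q$ is separating. It is a family of divergent orbits whose weak limits fill $k$ dimensions. The next lemma is the heart of the paper.

\begin{lemma}\label{step}
Suppose that $\Orb$ has a $k$-frame and that no element of $\Orb$ spirals. Then, for some $\U$, there is a $(k+1)$-frame in $\Orb'$.
\end{lemma}

\begin{proof}
Let $Q$ be a $k$-frame, and take $u_0$ from Lemma \ref{cubes} for $h=c\circ Q$. By Lemma \ref{spirals}(3), there is $\U$ such that
\begin{equation}\label{gap}
D(\bx,x_\U)<2r(\bx)
\end{equation}
for $\bx=Q(u_0)$. Both sides are $2$-Lipschitz functions of $\bx$. After restricting $Q$ to a small cube around $u_0$ and rescaling the domain, we may therefore assume \eqref{gap} for all $\bx$ in the image of $Q$.

Let $\beta>0$ be a lower bound for the distances between the images of opposite facets under $c\circ Q$. Replace each $\bx=Q(u)$ by $\bx^\tau$, for one small $\tau>0$. By Lemma \ref{center}, this leaves $c\circ Q$ unchanged and multiplies $r\circ Q$ by $\tau$. By \eqref{conv}, the map stays Lipschitz, and the left-hand side of \eqref{gap} becomes at most $\tau$ times its former value. So we may assume in addition that $r\circ Q<\beta/2$.

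We now move each orbit halfway towards the fixed point that it defines. For $\bx=Q(u)$ and $t\in[0,1]$, put
\[
Q'(u,t):=\big(1-\tfrac t2\big)\bx\oplus\tfrac t2x_\U .
\]
By Lemma \ref{orbits} in $X^\U$, this belongs to $\Orb'$. The map $Q'$ is Lipschitz in $u$ by \eqref{conv}, and Lipschitz in $t$ because $D(\bx,x_\U)$ is bounded. Below, $c$ and $r$ are computed in $\Orb'$, which is unambiguous by Lemma \ref{center}(4). Note that $c(b)=b$ for $b\in Z'$.

\emph{The new orbits diverge.} Since $r$ is $1$-Lipschitz, \eqref{gap} gives
\[
r(Q'(u,t))\geq r(\bx)-\tfrac12D(\bx,x_\U)>0.
\]

\emph{The old pairs of facets stay separated.} Both $\bx$ and $x_\U$ have $D$-distance $r(\bx)$ from $c(\bx)$. By \eqref{conv}, we get $D(Q'(u,t),c(\bx))\leq r(\bx)$. Since $c$ is $1$-Lipschitz,
\[
d(c(Q'(u,t)),c(Q(u)))\leq r(\bx)<\beta/2.
\]
So $c\circ Q'$ separates the facets $u_i=0$ and $u_i=1$ for each $i\leq k$.

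\emph{The new pair is separated.} On the facet $t=0$, we have $c(Q'(u,0))=c(\bx)\in Z$. On the facet $t=1$, we have
\[
d(c(Q'(u,1)),x_\U)\leq D(Q'(u,1),x_\U)=\tfrac12D(\bx,x_\U)<r(\bx)=d(x_\U,Z),
\]
and hence $c(Q'(u,1))\notin Z$. Thus $Q'$ is a $(k+1)$-frame.
\end{proof}

The last lemma connects these considerations with the stochastic method.

\begin{lemma}\label{stoch}
In the setting of Theorem \ref{weak}, the sequence $\bx=(x_n)$ is almost surely a regular almost-orbit of $T_n:=\prox^F_{\lambda_n}$.
\end{lemma}

\begin{proof}
By \eqref{A2} and properness, $F$ is finite and continuous. We first recall the one-step estimate of \cite{Bacak2018,Pischke}. For $x^+=\prox_\lambda^{f(e,\cdot)}(x)$, inequality \eqref{res} with $y=x$ and \eqref{A2} give $d(x,x^+)\leq2\lambda L(e)(1+d(x,p))$. Hence
\[
f(e,x)-f(e,x^+)\leq2\lambda L(e)^2(1+d(x,p))^2.
\]
Inserting this into \eqref{res} and integrating, we obtain for all $x,y\in X$ that
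\begin{equation}\label{onestep}
\int d^2(x^+,y)\,d\mu(e)\leq d^2(x,y)-2\lambda(F(x)-F(y))+4\lambda^2\|L\|_2^2(1+d(x,p))^2.
\end{equation}
For $y\in\argmin F$, this shows that $a_n:=1+\EE[d^2(x_n,y)]$ satisfies $a_{n+1}\leq(1+K\lambda_n^2)a_n$ for a constant $K$. So $(a_n)$ is bounded, and the variables $\eta_n:=4\lambda_n^2\|L\|_2^2(1+d(x_n,p))^2$ satisfy $\sum_n\EE[\eta_n]<\infty$.

Write $\EE_n$ for the conditional expectation given $\xi_1,\dots,\xi_n$. Fix $m$ and put $y_n:=T_{m,n}x_m$ for $n\geq m$. These points are functions of $x_m$, so by independence we can use \eqref{onestep} with $x=x_n$ and $y=y_{n+1}$:
\[
\EE_n[d^2(x_{n+1},y_{n+1})]\leq d^2(x_n,y_{n+1})-2\lambda_n(F(x_n)-F(y_{n+1}))+\eta_n\leq d^2(x_n,y_n)+\eta_n.
\]
The second inequality is \eqref{res} for $g=F$, with $x=y_n$ and $y=x_n$. It follows that $d^2(x_n,y_n)+\EE_n[\sum_{j\geq n}\eta_j]$, for $n\geq m$, is a nonnegative supermartingale. Since $x_m=y_m$, Ville's inequality yields
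\[
\PP(\delta_m(\bx)>\eps)\leq\eps^{-2}\sum_{j\geq m}\EE[\eta_j].
\]
Thus $\delta_m(\bx)\to0$ almost surely along a subsequence. Nonexpansiveness and the triangle inequality give $\delta_{m'}(\bx)\leq2\delta_m(\bx)$ for $m'\geq m$, so \eqref{R1} holds almost surely.

Finally, \eqref{res} gives $d^2(x_n,T_kx_n)\leq2\lambda_k(F(x_n)-\min F)$. By Theorem \ref{weak}, this almost surely tends to zero, uniformly in $k$. This proves \eqref{R2}. It also proves \eqref{R3}, as $d(x_n,x_{n+1})\leq d(x_n,T_nx_n)+\delta_n(\bx)$.
\end{proof}

\subsection{Derivation of the main result}

\begin{proof}[Proof of Theorem \ref{principle}]
By Lemma \ref{center}, $\bx$ converges weakly to $x_\infty:=c(\bx)$. Suppose that (1)--(3) all fail. Then $r(\bx)>0$, and some ball $B$ around $x_\infty$ is finite-dimensional and contains no long spirals.

This ball is a Hadamard space. It is invariant under each $T_n$, because $T_n$ is nonexpansive and fixes $x_\infty$. For small $\tau$, the sequence $\bx^\tau$ lies in $B$. By Lemmas \ref{orbits} and \ref{center}, it is a regular almost-orbit which does not converge strongly. It therefore constitutes a $0$-frame over $B_0:=B$.

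Suppose that we have a $k$-frame over a Hadamard space $B_k$ which has dimension $\dim B$ and contains no long spirals. By Lemma \ref{spirals}(1), no regular almost-orbit in $B_k$ spirals. So Lemma \ref{step} gives a $(k+1)$-frame over an ultrapower $B_{k+1}$ of $B_k$. By Lemmas \ref{dim} and \ref{spirals}(2), the space $B_{k+1}$ again has dimension $\dim B$ and contains no long spirals.

By induction, there is a $k$-frame over $B_k$ for every $k$. Lemma \ref{cubes} now gives $\dim B=\dim B_k\geq k$ for every $k$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The maps $\prox^F_{\lambda_n}$ are nonexpansive and fix every minimizer of $F$. By Lemma \ref{stoch}, Theorem \ref{principle} applies to almost every sample path.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Item (1) follows from Theorem \ref{main}, and item (2) from Theorem \ref{principle} with $T_n=T$. For a Krasnoselskii--Mann map $T=(1-t)\mathrm{Id}\oplus tR$, with $0<t<1$ and $R$ nonexpansive with a fixed point, \eqref{CN} shows that the steps are square-summable. For cyclic projections, \eqref{proj} shows the same for the individual projection steps, so the limit lies in all the sets.

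It remains to check the examples. They are all finite-dimensional, since covering dimension is subadditive for products of compact metric spaces. Being spiral-free passes to closed convex subsets. In a locally compact Hadamard space, bounded sets are totally bounded, so they cannot contain the separated points $\gamma(0),\dots,\gamma(N)$ for all $N$. In the two remaining cases, $o(1)$ refers to $\eps\to0$ with $r$ fixed, and is uniform in everything else.

\emph{Products.} Let $\gamma=(\gamma_1,\gamma_2)$ be an $(N,\eps)$-spiral of radius $r$ around $(z_1,z_2)$, with $N\geq4$. Put $a(s):=(d(\gamma_1(s),z_1),d(\gamma_2(s),z_2))\in\RR^2$. Then $|a(s)|\leq r+\eps$, and $|a(s)+a(t)|\geq2r-\eps$ for $|s-t|\geq1$. By the parallelogram law, $a(s)-a(t)=o(1)$ for such $s,t$. Passing through a third parameter, the same holds for all $s,t$. Along a sequence of spirals with $N\to\infty$ and $\eps\to0$, we may thus assume that $a$ tends uniformly to a constant $(r_1,r_2)$ with $r_1^2+r_2^2=r^2$ and, say, $r_1>0$. For $|s-t|\geq1$, we get
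\[
d^2(\gamma_1(s),\gamma_1(t))\geq4r^2-4r_2^2-o(1)=4r_1^2-o(1).
\]
So long spirals in a bounded subset of a product give long spirals in a bounded subset of a factor.

\emph{Buildings.} Let $\gamma$ be a $(2,\eps)$-spiral of radius $r$ around $z$. Let $w$ be the midpoint of $\gamma(0)$ and $\gamma(1)$, and put $q:=\gamma(2)$. By \eqref{CN}, $d(w,z)=o(1)$. For $s\in[0,1]$, it follows that $d(\gamma(s),w)$ and $d(q,w)$ equal $r+o(1)$, while $d(\gamma(s),q)=2r+o(1)$. So the comparison angles of this triangle at $\gamma(s)$ and at $q$ are $o(1)$. By (B1) and (B3), the three types
\[
\vartheta(w\gamma(s)),\qquad\vartheta(q\gamma(s)),\qquad\vartheta(qw)
\]
are within $o(1)$ of each other, and the last does not depend on $s$. The distances between its representatives take at most $|W|$ values. By (B2), the angle $\angle_w(\gamma(0),\gamma(s))$ is always within $o(1)$ of one of these values. But this angle is continuous in $s$ and runs from $0$ to $\pi$. For small $\eps$, this is impossible.
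\end{proof}

\subsection{Derivation of the exact criteria}

\begin{proof}[Proof of Theorem \ref{sweep}]
For (1)$\Rightarrow$(2), let $E$ be a single point.

(3)$\Rightarrow$(1). Let $T_n:=\prox^F_{\lambda_n}$, fix $m$ and put $y_n:=T_{m,n}x_m$. By the definition of the proximal map, $F(y_{n+1})\leq F(y_n)$, and $y_{n+1}$ is the projection of $y_n$ onto $\{F\leq F(y_{n+1})\}$. These sets are nested and contain $\argmin F$, so $(y_n)$ converges by (3). Hence $\limsup_{n,n'\to\infty}d(x_n,x_{n'})\leq2\delta_m(\bx)$ for every $m$. By Lemma \ref{stoch}, $(x_n)$ is almost surely Cauchy.

(2)$\Rightarrow$(3). We need a perturbation bound. If $g$ is convex and continuous, and $h$ is convex and $\sigma$-Lipschitz, then
\begin{equation}\label{perturb}
d(\prox^g_\lambda(x),\prox^{g+h}_\lambda(x))\leq\lambda\sigma.
\end{equation}
Indeed, call these points $u$ and $v$. By \eqref{CN}, each of the two minimized functions exceeds its minimum by at least $d^2(u,v)/(2\lambda)$ at the other point. Adding these inequalities gives $d^2(u,v)/\lambda\leq h(u)-h(v)\leq\sigma d(u,v)$.

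Now let $(q_k)$ be a divergent sweeping sequence for sets $(C_k)$, and choose $\eta>0$ with $\limsup_{k,l\to\infty}d(q_k,q_l)>2\eta$. Put $n_0:=0$ and $\eps_1:=1/2$. Given $\eps_k$, choose $n_k>n_{k-1}$ such that
\[
\Lambda_k:=\sum_{n_{k-1}\leq n<n_k}\lambda_n\geq d(q_{k-1},q_k)/\eps_k.
\]
Then choose $0<\eps_{k+1}\leq\eps_k/2$ with $2\eps_{k+1}\Lambda_k\leq2^{-k}\eta$. Define
\[
F_k:=\sum_{j=1}^k\eps_jd(\cdot,C_j),\qquad F:=\sum_{j=1}^\infty\eps_jd(\cdot,C_j).
\]
The function $F$ is convex, $1$-Lipschitz, and minimal on $\bigcap_jC_j$. The function $F-F_k$ is convex and $2\eps_{k+1}$-Lipschitz.

Let $y_0:=q_0$ and $y_{n+1}:=\prox^{F_k}_{\lambda_n}(y_n)$ for $n_{k-1}\leq n<n_k$. With parameter $\lambda$, the proximal map of $\eps_kd(\cdot,C_k)$ moves a point $y\in[q_{k-1},q_k]$ towards $q_k$ by the distance $\min\{\lambda\eps_k,d(y,q_k)\}$. The nonnegative function $F_{k-1}$ vanishes on this segment, so the proximal map of $F_k$ does the same. By induction and the choice of $n_k$, we get $y_{n_k}=q_k$ for all $k$.

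Let $x_0:=q_0$ and $x_{n+1}:=\prox^F_{\lambda_n}(x_n)$. By nonexpansiveness and \eqref{perturb},
\[
\sup_nd(x_n,y_n)\leq\sum_{k\geq1}2\eps_{k+1}\Lambda_k\leq\eta.
\]
So $(x_n)$ is not Cauchy, and (2) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Suppose that $X$ contains an infinite sector of radius $\rho$. Put $\theta_k:=\sum_{j=1}^k1/j$, and let $C_k$ be the part of the sector where $\theta\geq\theta_k$, including the apex. These sets are closed, convex and nested. The sweeping sequence starting at $(\rho,0)$ is
\[
q_k=\Big(\rho\prod_{j=1}^k\cos\frac1j,\ \theta_k\Big).
\]
The product has a positive limit and $\theta_k\to\infty$, so $(q_k)$ diverges.

Conversely, let $\mathbf{q}=(q_n)$ be a divergent sweeping sequence for sets $(C_n)$. It is a regular almost-orbit of $T_n:=P_{C_{n+1}}$: conditions \eqref{R1} and \eqref{R2} are immediate, and the steps are square-summable by \eqref{proj}. Put $z:=c(\mathbf{q})$.

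A small ball around $z$ is isometric to a ball around the apex in the Euclidean cone over the link $\Sigma$ of $z$. This link is a metric graph with finitely many edge lengths and no cycle shorter than $2\pi$ (see \cite[Chapters I.7 and II.5]{BH}). Write $\angle:=\min\{\pi,d_\Sigma\}$. Choose $\tau$ such that $\by:=\mathbf{q}^\tau$ lies in that ball. Then $d(y_n,z)\to r:=r(\by)>0$, and $y_n\in C_n$ for $n\geq1$. For $m\leq m'\leq n$, the map $T_{m,m'}$ therefore fixes $y_n$, so that
\[
d(y_{m'},y_n)\leq d(y_m,y_n)+\delta_m(\by).
\]

For large $n$, let $\zeta(n)\in\Sigma$ be the direction of $y_n$. As $m,n\to\infty$, the cone metric gives
\[
d(y_m,y_n)=2r\sin\big(\tfrac12\angle(\zeta(m),\zeta(n))\big)+o(1).
\]
By \eqref{R3}, consecutive directions are eventually joined by shortest paths whose lengths tend to zero. This yields a piecewise geodesic path $\zeta$ in $\Sigma$ with
\begin{equation}\label{contract}
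\angle(\zeta(s'),\zeta(t))\leq\angle(\zeta(s),\zeta(t))+o(1)\quad\text{as }s\to\infty,
\end{equation}
uniformly for $s\leq s'\leq t$. By Lemma \ref{center}(3), $\by$ has no strong cluster point. Hence $\zeta$ eventually stays outside any given finite subgraph.

We now erase the loops of $\zeta$. Let $v_0$ be a vertex that it visits. Given $v_i$, let $t_i$ be the time of the last visit to $v_i$. Let $e_i$ be the edge entered at that time, and $v_{i+1}$ its other endpoint. The $v_i$ are distinct, $t_i\to\infty$, and every point of $e_i$ is visited during $[t_i,t_{i+1}]$.

Choose $\kappa>0$, smaller than all edge lengths, such that no edge path has length in $[\pi-\kappa,\pi)$. Choose $i_0$ such that the error in \eqref{contract} is less than $\kappa$ for $s\geq t_{i_0}$. Let $\Gamma$ be the ray $e_{i_0}e_{i_0+1}\cdots$.

Suppose that a shortest path of length less than $\pi$ between two points of $\Gamma$ leaves $\Gamma$. Then it contains an edge path between some $v_i$ and $v_j$, with $i_0\leq i<j$, which uses no edge of $\Gamma$. The length $\ell$ of this edge path is less than $\pi-\kappa$. Let $w\in e_i$ be at distance $\kappa$ from $v_i$. Going from $w$ to $v_i$ and on along the edge path, we obtain a path without backtracking of length $\ell+\kappa<\pi$. As $\Sigma$ has no cycle shorter than $2\pi$, it is a shortest path. So $\angle(w,v_j)=\angle(v_i,v_j)+\kappa$, contradicting \eqref{contract}.

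Parametrized by arclength, $\Gamma$ therefore satisfies
\begin{equation}\label{ray}
\angle(\Gamma(\theta),\Gamma(\theta'))=\min\{\pi,|\theta-\theta'|\}.
\end{equation}
The cone over $\Gamma$, truncated at a small radius, is an infinite sector in $X$.

We have shown that the conditions of Theorem \ref{sweep} fail exactly when some link contains a ray satisfying \eqref{ray}. In a square complex, this must be the link of a vertex, since all other links are graphs with two vertices. The edges of a vertex link have length $\pi/2$, so \eqref{ray} holds for a simple infinite edge path precisely when that path is induced.
\end{proof}

\end{document}
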